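# Nested ABACUS: Constant-Time Accepted Updates for Neural Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABACUS theorem of Winter and Nunnenkamp evaluates a spin flip of a DysonNet wavefunction in constant time, provided that link tensors for the current configuration are at hand. The links cost $O(N\log N)$ to build, and every accepted flip invalidates them. We remove this proviso. For arbitrary linear mixers, in any fixed dimension and at any fixed depth, we give an exact algorithm for a whole sweep in which any proposal may be accepted. Its cost depends only on the ranks with which the mixers couple distant regions. We prove without hardness assumptions that this dependence is optimal up to a factor $N^\varepsilon$. For state-space mixers on a chain, the amortized cost is $O(1)$ per accepted or rejected flip, link construction included, whether or not the kernel decays. For power-law kernels of any exponent we obtain exact Metropolis sampling at polylogarithmic expected cost per flip.

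## I. Introduction

Variational Monte Carlo with neural quantum states [1] spends much of its time on configurations that differ by a few spins. Winter and Nunnenkamp [2] showed how to exploit this when global linear mixers alternate with local nonlinearities. Their Theorem 1 concerns depth $L$, $d$ channels and a nonlinear window of $W$ sites. Given precomputed link tensors, their ABACUS recurrence returns the exact output after one local change in $O(L^2W^2d^2)$ operations.

The links belong to one reference configuration, so the theorem does not cover a chain of accepted moves. Ref. [2] therefore samples by spacing the flips apart, neglecting their interaction, and rebuilding the links when a decision is ambiguous. The cost per proposal is $O(\log^2N)$ for exponentially decaying kernels, a power of $N$ for power laws, and $O(N\log N)$ without decay.

We strengthen the theorem so that it needs no precomputed links and allows moves to be accepted. The method is to keep one link for each length scale and to refresh it only when the sweep has crossed a region of that size. Table I lists the consequences.

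| Mixers | Ref. [2] | This work |
|---|---|---|
| State-space (S4 [3]) on a chain | $\log^2N$ to $N\log N$ | $O(1)$ |
| Power law on a chain | $N^{\beta}\log N$, $0<\beta\le1$ | $O(\log^{\theta-1}N)$, expected |
| Power law in $\nu\ge2$ dimensions | not analyzed | $O(\log^{\nu(\theta-1)}N)$, expected |
| Any convolution, depth two | $N\log N$ | $O(N^{1/2}\log^{3/2}N)$ |
| Dense | $N^2$ (forward pass) | $O(N^{\theta-1})$ |

**Table I.** Amortized cost per proposal of an exact sweep, including all work on links. The depth is any constant unless stated. The exponent $\beta$ depends on the decay of the kernel. The exponent $\theta$ is that of the matrix multiplication routine used, with $\theta=3$ for the ordinary one.

Other exact update schemes rely on finite receptive fields [4,5], on matrix product environments [6], or on pair interactions [7,8]. Our tools come from numerical and dynamic linear algebra. We represent mixers as $\mathcal H^2$-matrices [9], whose products are known to have exact $\mathcal H^2$ representations [10]. The recursion over scales resembles recursive skeletonization [11], for which Minden et al. [12] gave approximate updates in polylogarithmic time under compression assumptions. Delaying the updates of an inverse along a recursion is an idea from matching algorithms [13,14]. The dense row of Table I also follows from van den Brand's reduction of matrix formulas to dynamic inversion [15].

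The additional ingredient here is that finite depth keeps the coarse-grained nonlinearity strictly local at every scale. The recursion therefore closes without truncation, and a sweep of accepted moves costs as much as a single construction of the links, up to a constant.

## II. DysonNet as a single dressed propagator

Take $N=n^\nu$ sites on a cubic lattice, with $n=2^K$. The networks of Ref. [2] have the form

$$
h^{(0)}_j=E\sigma_j,\qquad h^{(l)}=D^{(l)}(\sigma)M^{(l)}h^{(l-1)},\qquad
\Omega=\sum_j a_j\sum_{l=0}^Lh^{(l)}_j,\qquad \Psi=f(\Omega). \tag{1}
$$

The mixers $M^{(l)}$ are fixed linear maps. The vertex $D^{(l)}$ acts at site $j$ by a $d\times d$ matrix that depends on the spins within distance $w$. The fixed $d_{\rm out}\times d$ matrices $a_j$ collect the final mixer, the pooling and the output layer. By padding we may assume $d_{\rm out}\le d$.

We hold $\nu,L,w,d$ fixed and count arithmetic operations. Evaluating $f$ or one local vertex costs $O(1)$. Fix $\theta\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\theta)$ operations. Any $\theta$ above the matrix multiplication exponent $\omega$ will do. It is known that $\omega<2.372$ [16], and a recent preprint gives $\omega\le9/4$ [17].

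We first collect all links in one operator. Add a one-channel layer $0$ and a $d_{\rm out}$-channel layer $L+1$, whose mixers are the all-ones matrix in each channel. Put $G=\bigoplus_{l=0}^{L+1}M^{(l)}$ and $D^{(0)}_j=E\sigma_j$. Let $V(\sigma)$ be the site-diagonal operator with the following blocks at site $j$:

- $D^{(l)}_j$ from layer $l$ to layer $l+1$, for $0\le l<L$;
- $a_jD^{(l)}_j$ from layer $l$ to layer $L+1$, for $0\le l\le L$.

Since $V$ strictly raises the layer index, the series

$$
\Gamma=(I-GV)^{-1}G=G+GVG+GVGVG+\cdots \tag{2}
$$

terminates. A column of $\Gamma$ indexed by layer $0$ equals $\mathbf 1$ in layer $0$. By $\Gamma=G+GV\Gamma$, it equals $M^{(l)}h^{(l-1)}$ in layers $1\le l\le L$. Its last layer then gives

$$
\Gamma^{(L+1,0)}_{ij}=\Omega\qquad\text{for all sites } i,j. \tag{3}
$$

A *move at $j$* is a change of spins that alters $V$ only within distance $w$ of $j$. This covers single flips and, after enlarging $w$, local exchanges and bounded clusters.

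A *cell of level $k$* is one of the $N_k=N/2^{\nu k}$ dyadic cubes of side $2^k$. The cells form a tree. Distances within a level are measured in units of cells, in the periodic maximum norm, whatever the boundary conditions of the network. Two cells are *far* if their distance is at least two. An operator has *range* $t$ if its blocks vanish between cells at distance greater than $t$.

**Definition (nested form).** *A nested form of a mixer $M$, with widths $d=r_0\le\dots\le r_K$, attaches a space of dimension at most $r_k$ to each cell of level $k$. At level $0$ this is the channel space. It consists of operators $C_k,P_k,R_k$ such that*

$$
M=M_0,\qquad M_k=C_k+P_kM_{k+1}R_k,\qquad M_K=C_K. \tag{4}
$$

*Here $C_k$ has range $3$, $P_k$ maps each cell to its children, and $R_k$ maps each cell to its parent.*

This is the $\mathcal H^2$ format [9]. Every mixer has such a form, with widths given by the ranks of its blocks between a cell and all cells far from it (Appendix B). The form depends on the network parameters but not on $\sigma$.

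The all-ones matrix has width one: $P_k$ copies, $R_k$ sums, $C_K=1$, and the other $C_k$ vanish. Taking direct sums over the layers gives a nested form $G_k=C_k+P_kG_{k+1}R_k$ of $G$ in which every operator preserves the layer index.

## III. Nested ABACUS: Exact updates in a changing background

We sum the Dyson series one scale at a time. Starting from $V_0=V$, define

$$
Y_k=(I-C_kV_k)^{-1}P_k,\qquad Z_k=R_k(I-V_kC_k)^{-1},\qquad F_k=(I-C_kV_k)^{-1}C_k,
$$

$$
V_{k+1}=R_kV_kY_k,\qquad \Gamma_k=(I-G_kV_k)^{-1}G_k. \tag{5}
$$

The effective vertex $V_k$ contains all scattering at scales below $2^k$. The propagators run from $\Gamma_K=F_K$ down to $\Gamma_0=\Gamma$ through

$$
\Gamma_k=F_k+Y_k\Gamma_{k+1}Z_k. \tag{6}
$$

Put $\rho=\max\{w,3(L+1)\}$. For a cell $x$ of level $k$, let $S_x$ be the set of level-$k$ cells within distance $\rho$ of $x$. The *link* $\Lambda$ of $x$ is the restriction of $\Gamma_k$ to $S_x\times S_x$.

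These links have two properties. Through Eq. (6), the link of a cell and the nearby vertices determine the links of its children. Moreover, any number of moves inside $x$ change $V_k$ by an operator $\Delta$ supported on $S_x\times S_x$. The link then changes by

$$
\Lambda\;\leftarrow\;(I-\Lambda\Delta)^{-1}\Lambda . \tag{7}
$$

A *sweep* visits the sites in depth-first order of the tree, which on a chain is left to right. At each site it may propose any number of moves, including none.

**Algorithm 1.** Nested ABACUS sweep.

```
Sweep(σ):
  compute and store V_0, ..., V_K by Eq. (5)
  Visit(root, F_K)

Visit(x, Λ):                          (x has level k)
  if k = 0, for each move proposed at x:
      Δ  ← proposed change of V_0
      Λ' ← (I − ΛΔ)^(-1) Λ
      report Ω from Λ' by Eq. (3)
      if accepted: update σ and V_0, and set Λ ← Λ'
  if k > 0, for each child y of x:
      Visit(y, F_{k−1} + Y_{k−1} Λ Z_{k−1} on S_y × S_y)
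      recompute V_k on S_x × S_x from V_{k−1}
      Δ ← new V_k − old V_k
      Λ ← (I − ΛΔ)^(-1) Λ
```

Appendix A establishes the properties above and the resulting theorem.

**Theorem 1 (exactness and complexity with accepted moves).** *Let the mixers of the network (1) be given in nested form with widths $r_k$, and put*

$$
\mathcal W=\sum_{k=0}^K N_k\,r_k^{\theta}.
$$

*The following can be done deterministically, without divisions, in memory $O(\sum_kN_kr_k^2)$.*

*(i) From any configuration, with no precomputed links, a sweep takes $O(\mathcal W)$ operations plus $O(1)$ per proposal. It reports the exact output $\Omega$ of every proposal. Any proposal may be accepted, and proposals and decisions may depend on all values reported so far.*

*(ii) After $O(\mathcal W)$ initial operations, moves at arbitrary sites can be evaluated exactly, and accepted or rejected, in $O(\sum_kr_k^2)$ operations each in the worst case.*

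For fixed $\nu$, the constants are polynomial in $L$ and $w$. Rejecting every proposal yields all the amplitudes needed for the local energy of a local Hamiltonian, which is the setting of Ref. [2]. If $n$ is not a power of two, cut each axis into $2^{\lfloor\log_2n\rfloor}$ intervals of one or two sites and treat each resulting box as a site.

Bounded widths give $\mathcal W=O(N)$, but they are not necessary for this. If $r_k=O(2^{\gamma\nu k})$ with $\gamma<1/\theta$, the sum defining $\mathcal W$ is still $O(N)$. The ranks may thus grow as a power of the cell volume while the cost per flip stays constant.

## IV. Exact sampler

Algorithm 1 supplies the true Metropolis ratio at every step. With symmetric proposals each step satisfies detailed balance, so the sweep preserves $|\Psi|^2$. Accepted flips need no spacing. We now evaluate the cost for specific mixers.

*State-space mixers.* These have the form $M=B'H^{-1}B$, where $B,B'$ are site-diagonal and $H$ is an invertible operator of range one on a fixed number of internal channels. The class includes the bidirectional S4 layers of Ref. [2] and nearest-neighbor lattice Green's functions, with open or periodic boundaries. No condition is placed on the decay of $H^{-1}$.

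*Kernels with analytic tails.* Let $M_{ij}=g(i-j)$ in each channel, and let $\|z\|$ be the maximum-norm distance from $z$ to $n\mathbb Z^\nu$. We say that $g$ has an analytic tail if $g=g_1+g_2$ for $\|z\|\ge1$, where $g_1,g_2$ are real and satisfy the following for a fixed $\eta>0$ and some $\kappa\le N^{O(1)}$:

- $g_1$ can be evaluated in constant time and extends holomorphically, with $|g_1|\le\kappa$, to
$$\{z+\zeta:\ z\in[-n,n]^\nu,\ \|z\|\ge1,\ \zeta\in\mathbb C^\nu,\ |\zeta|_\infty<\eta\|z\|\};$$
- $|g_2(z)|\le\kappa e^{-\eta\|z\|}$.

Every exponentially decaying kernel qualifies. So does $|z|^{-\alpha}$ for every $\alpha\ge0$, with the Euclidean distance or the periodic chord distance. Indeed, for small $\eta$ the shift $\zeta$ changes the squared distance by at most half its value, so it stays in the right half-plane and away from zero.

**Theorem 2 (sampling cost).** *A Metropolis sweep with a bounded number of proposals per site can be carried out exactly at the following cost per site.*

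*(a) For state-space mixers on a chain the cost is $O(1)$, with memory $O(N)$. Moves in arbitrary order cost $O(\log N)$ each. In two dimensions the cost per site of a sweep is $O(N^{\theta/2-1})$.*

*(b) For kernels with analytic tails the expected cost is $O(\log^{\nu(\theta-1)}N)$. Here we assume that the entries of $E$, $a_j$, $D^{(l)}$ and $M^{(l)}$ are real and bounded by $N^{O(1)}$, and that $\log|f|$ is $N^{O(1)}$-Lipschitz.*

*(c) For arbitrary convolution kernels and $L=2$ the cost is $O(N^{1/2}\log^{3/2}N)$, with memory $O(N^{3/2})$.*

*(d) For arbitrary mixers the cost is $O(N^{\theta-1})$.*

The proofs are in Appendices B–D. The condition on $f$ in (b) holds for the exponential and for sums and products of hyperbolic cosines. Part (b) uses the screened acceptance rule of Refs. [2,18]. Depth two, treated in (c), is the depth of the benchmarks in Ref. [2].

The $a_j$ and the nested forms are prepared once for each set of parameters and shared by all chains. In (a) and (b) the forms are explicit and use $O(\sum_kN_kr_k^2)$ entries of $H^{-1}$ or values of the kernel.

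## V. Lower bounds

The next theorem shows that the cost $\mathcal W$ is essentially forced, and that constant time requires some restriction on the order of the sites. It is proved in Appendix E.

**Theorem 3 (optimality).** *There is a constant $c>0$ with the following properties.*

*(a) Let $1=r_0\le\dots\le r_K$ be integers with $r_{k+1}\le2^\nu r_k$. There is a network with $L=3$, $d=1$, $w=0$ and nested forms of these widths, whose entries are constants or indeterminates, such that every arithmetic circuit over $\mathbb C$ computing $\Omega$ for all single flips of the all-up configuration has size at least $c\max_kN_kr_k^\omega$.*

*(b) There is a state-space network on a chain, with $L=d=1$ and integer outputs of $O(\log N)$ bits, for which maintaining $\Omega$ under flips at arbitrary sites takes at least $c\log N/\log\log N$ amortized probes per operation. This holds for every deterministic data structure with words of $O(\log N)$ bits, with $c$ depending on the implied constant.*

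In the setting of (a) we have $\mathcal W\le(K+1)N^{\theta-\omega}\max_kN_kr_k^\omega$. Theorem 1(i) is therefore optimal up to $N^\varepsilon$ for every such sequence of widths, even against algorithms that never accept a move.

For widths $\lceil2^{\gamma\nu k}\rceil$ this gives a threshold. Constant cost per flip is achievable when $\gamma<1/\omega$, and arithmetic circuits cannot achieve it when $1/\omega<\gamma\le1$. Taking $\gamma=1$ shows that the cost $O(N^2)$ quoted in Ref. [2] for $N$ proposals with dense mixers can hold at depth three only if $\omega=2$.

## VI. Conclusion

The constant-time guarantee of ABACUS extends to accepted moves, with the construction of the links included. For the S4 architecture on a chain, a Metropolis sweep and the amplitudes in a local energy each cost $O(N)$, at criticality as well as in gapped phases. For general mixers, Theorems 1 and 3 determine the worst-case exponent of a sweep from the widths.

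These are operation counts in exact arithmetic. We have not studied rounding errors or wall-clock time, and our constants are larger than those of a single ABACUS query. The results do not bound autocorrelation times. Whether arbitrary convolution kernels admit sublinear accepted updates at depth three or more remains open.

## References

[1] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[2] L. Winter and A. Nunnenkamp, *DysonNet: Constant-time local updates for neural quantum states*, arXiv:2603.11189.

[3] A. Gu, K. Goel and C. Ré, *Efficiently modeling long sequences with structured state spaces*, ICLR (2022).

[4] Y. Gu et al., *Pareto frontier of neural quantum states*, arXiv:2604.25775.

[5] *Light-Cone Monte Carlo: Exact batched incremental inference of message-passing networks inside Metropolis chains*, arXiv:2612.26150.

[6] A. W. Sandvik and G. Vidal, Phys. Rev. Lett. **99**, 220602 (2007).

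[7] W. R. Saunders, J. Grant and E. H. Müller, *A new algorithm for electrostatic interactions in Monte Carlo simulations of charged particles*, arXiv:2006.16622.

[8] X. Gao, S. Jiang, J. Liang and Q. Zhou, *An O(log N) Monte Carlo method for periodic Coulomb systems*, arXiv:2601.09288.

[9] W. Hackbusch, B. Khoromskij and S. Sauter, *On $\mathcal H^2$-matrices*, in Lectures on Applied Mathematics (Springer, 2000).

[10] S. Börm, *Adaptive multiplication of rank-structured matrices in linear complexity*, arXiv:2309.09061.

[11] P. G. Martinsson and V. Rokhlin, J. Comput. Phys. **205**, 1 (2005).

[12] V. Minden, A. Damle, K. L. Ho and L. Ying, *A technique for updating hierarchical skeletonization-based factorizations of integral operators*, arXiv:1411.5706.

[13] M. Mucha and P. Sankowski, Algorithmica **45**, 3 (2006).

[14] N. J. A. Harvey, SIAM J. Comput. **39**, 679 (2009).

[15] J. van den Brand, *Unifying matrix data structures*, arXiv:2010.13888, Corollary 4.2.

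[16] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, *New bounds for matrix multiplication: from alpha to omega*, SODA (2024).

[17] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math (2026).

[18] P. Sémon, C.-H. Yee, K. Haule and A.-M. S. Tremblay, Phys. Rev. B **90**, 075149 (2014).

[19] L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2013), Theorems 8.2 and 15.2.

[20] W. Baur and V. Strassen, Theor. Comput. Sci. **22**, 317 (1983).

[21] V. Strassen, J. Reine Angew. Math. **264**, 184 (1973).

[22] A. Schönhage, SIAM J. Comput. **10**, 434 (1981).

[23] M. L. Fredman and M. E. Saks, *The cell probe complexity of dynamic data structures*, STOC (1989).

## Appendix A: Induction proof of nested ABACUS

By induction on $k$, every $V_k$ strictly raises the layer index. All inverses in Eqs. (5) and (7) are therefore geometric sums with at most $L+2$ terms. In particular, they exist and require no divisions. A tilde will mark the quantities of a second configuration, and $\Delta_k=\tilde V_k-V_k$.

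**Lemma 4 (identities).** *Equation (6) holds, and*

$$
\Delta_{k+1}=Z_k\Delta_k\tilde Y_k,\qquad \tilde\Gamma_k=\Gamma_k+\Gamma_k\Delta_k\tilde\Gamma_k. \tag{A1}
$$

*Proof.* Drop the index $k$ and mark level $k+1$ by a prime. From $G=C+PG'R$ we get

$$
(I-GV)Y=P(I-G'V'),\qquad (I-GV)F=C-PG'RVF .
$$

Also $RVF=R(I-VC)^{-1}VC=Z-R$. Hence

$$
(I-GV)(F+Y\Gamma'Z)=C-PG'(Z-R)+PG'Z=G,
$$

which is Eq. (6). Next,

$$
\tilde V(I-C\tilde V)^{-1}-(I-VC)^{-1}V=(I-VC)^{-1}(\tilde V-V)(I-C\tilde V)^{-1}.
$$

Multiplying by $R$ on the left and $P$ on the right gives the first part of (A1), because $(I-VC)^{-1}V=V(I-CV)^{-1}$. The second part follows from $(I-GV)\tilde\Gamma=G+G\Delta\tilde\Gamma$. ∎

If $\Delta_k$ is supported on $S_x\times S_x$, restricting the second identity to this set gives Eq. (7).

**Lemma 5 (locality at every scale).**

*(a) The operators $V_k$, $(I-C_kV_k)^{-1}$ and $(I-V_kC_k)^{-1}$ have range $\rho$.*

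*(b) Let $y$ have level $k$ and parent $x$. The rows of $Y_k$ indexed by $S_y$, and the columns of $Z_k$ indexed by $S_y$, are supported in $S_x$.*

*(c) Any sequence of moves at sites of a level-$k$ cell $x$ changes $V_k$ only on $S_x\times S_x$.*

*Proof.* Cells at distance at most $t$ have parents at distance at most $\lceil t/2\rceil\le t$.

(a) We claim that the part of $V_k$ that raises the layer by $m$ has range $3(m-1)$. This holds for the site-diagonal $V_0$. The operator $V_{k+1}$ is a sum of words $R_kV_kC_kV_k\cdots C_kV_kP_k$. Suppose the $t$ vertices of a word raise the layer by $m_1,\dots,m_t$, with sum $m$. The product between $R_k$ and $P_k$ then has range

$$
\sum_{i=1}^t3(m_i-1)+3(t-1)=3(m-1).
$$

Passing to parents does not increase the range, which proves the claim. It follows that the part of any power of $C_kV_k$ or $V_kC_k$ that raises the layer by $m$ has range $3m$. Since $m\le L+1$, this is at most $\rho$.

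(b) By (a), the inverses connect $S_y$ only to cells within distance $2\rho$ of $y$. The parents of those cells are within distance $\rho$ of $x$.

(c) For one move the statement holds at level $0$ because $\rho\ge w$. By (A1) and (b) it passes from each cell to its parent. For several moves, add the successive changes. ∎

**Invariant.** *When* Visit$(x,\Lambda)$ *is called at level $k$, and after each pass through its loop, the stored $V_0,\dots,V_k$ belong to the current configuration and $\Lambda$ is the current link of $x$.*

We show by induction on $k$ that a call which starts with the invariant maintains it and reports exact outputs. Such a call never writes to a vertex of level above $k$.

*Base case.* For $k=0$, Eq. (7) shows that $\Lambda'$ is the link of the proposed configuration. By Eq. (3) it contains the exact output. Both acceptance and rejection preserve the invariant.

*Induction step.* By Eq. (6) and Lemma 5(b), the matrix handed to the child $y$ is its current link. The child's call therefore starts with the invariant, and on its return $V_0,\dots,V_{k-1}$ are current. All intervening moves took place in $x$, so by Lemma 5(c) the stored $V_k$ is out of date only on $S_x\times S_x$. Recomputing this block makes $V_k$ current and yields its entire change $\Delta$. Equation (7) then makes $\Lambda$ current.

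*Termination.* The root call starts with the invariant because $\Gamma_K=F_K$. Hence every reported output is exact.

*Complexity.* Consider the work for one child $y$ of level $k-1$, apart from the recursive call. It involves $F_{k-1}$, $Y_{k-1}$, $Z_{k-1}$ and $V_k$ on the windows of $y$ and its parent. By the range count in Lemma 5(a), every word contributing to these blocks stays within distance $O(\rho)$ of $y$. We may thus restrict all factors to that ball. The work, including Eq. (7), consists of $O(L)$ products of matrices of order $O(\rho^\nu Lr_k)$, and so costs $O(r_k^\theta)$.

Each cell has $2^\nu$ children, so the total is $O(\mathcal W)$. The same local computation, done once per cell from the bottom up, initializes all $V_k$ in $O(\mathcal W)$ operations. A proposal involves only matrices of constant order. By Lemma 5(a), storing $V_k$ takes $O(N_kr_k^2)$ numbers, and the recursion holds one link per level. This proves (i).

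*Arbitrary order.* For (ii) we keep every $V_k$ current and store no links. Let $x_0,\dots,x_K$ be the cells containing the site of a move. Factor $\Delta_0=U_0U_0'$, where the $O(1)$ columns of $U_0$ and rows of $U_0'$ are supported in $S_{x_0}$. By (A1), $\Delta_k=U_kU_k'$ with

$$
U_{k+1}=Z_kU_k,\qquad U'_{k+1}=U'_k\tilde Y_k .
$$

By Lemma 5(b) these vectors stay in the windows $S_{x_k}$. At each level we compute $U_{k+1}$ from the old vertex, add $U_kU_k'$ to $V_k$, and compute $U'_{k+1}$ from the new vertex. This takes $O(1)$ block matrix–vector products and outer products per level, or $O(\sum_kr_k^2)$ operations in all.

To read the output, iterate Eq. (6):

$$
\Gamma=\sum_{k=0}^KY_0\cdots Y_{k-1}F_kZ_{k-1}\cdots Z_0 .
$$

The diagonal block at one site is obtained by passing $O(1)$ row and column vectors up the same windows, at the same cost. It contains $\Omega$. A rejected move is undone by performing the reverse move. ∎

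## Appendix B: Construction of nested forms

Suppose matrices $\Phi_{xx'}$ are given for all far pairs of cells, equal to $M_{xx'}$ at level $0$. Suppose also that

$$
\Phi_{yy'}=P_{yx}\Phi_{xx'}R_{x'y'} \tag{B1}
$$

whenever $y,y'$ are children of far cells $x,x'$. Such children are themselves far. For $k\ge1$, let $M_k$ have the blocks $\Phi$ on far pairs and zero elsewhere. Then $C_k=M_k-P_kM_{k+1}R_k$ is the restriction of $M_k$ to pairs whose parents are not far. It has range $3$, so we have a nested form.

*Arbitrary mixers.* Let ${\rm far}(x)$ be the union of the cells far from $x$. Let the columns of $U_x$ be a basis of the column space of $M_{x,{\rm far}(x)}$, and the rows of $U'_x$ a basis of the row space of $M_{{\rm far}(x),x}$. At level $0$ use identity matrices instead. For far cells there is a unique $\Phi_{xx'}$ with $M_{xx'}=U_x\Phi_{xx'}U'_{x'}$.

A child $y$ of $x$ satisfies ${\rm far}(x)\subseteq{\rm far}(y)$. Hence $U_x|_y=U_yP_{yx}$ and $U'_x|_y=R_{xy}U'_y$ for suitable matrices, and uniqueness gives (B1). We may therefore take $r_k$ to be the maximum of $d$ and these ranks at levels up to $k$.

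There is also a form that needs no computation: $r_k=d2^{\nu k}$, $P_k=R_k=I$, $C_K=M$, and all other $C_k$ zero. It has $\mathcal W=O(N^\theta)$, which proves Theorem 2(d).

*State-space mixers.* It suffices to treat $J=H^{-1}$, since $B$ and $B'$ can be absorbed into $C_0,P_0,R_0$. For a cell $x$ of level $k\ge1$, let $\chi$ project onto its sites. Let $\partial x$ consist of the sites within distance one of both $x$ and its complement. The commutator $[H,\chi]$ is supported on $\partial x\times\partial x$. At level $0$ put $\partial x=x$.

The identity $\chi J-J\chi=J[H,\chi]J$ gives, for $i\in x$ and $j\notin x$,

$$
J_{ij}=(J[H,\chi])_{i,\partial x}\,J_{\partial x,j},\qquad
J_{ji}=-J_{j,\partial x}\,([H,\chi]J)_{\partial x,i}. \tag{B2}
$$

A child $y$ has $\partial y\subseteq x\cup\partial x$. For $i\in\partial y$, let row $i$ of $P_{yx}$ and column $i$ of $R_{xy}$ select the site $i$ if $i\in\partial x$. Otherwise let them be the coefficients in (B2). Then, for every $j\notin x$,

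$$
J_{\partial y,j}=P_{yx}J_{\partial x,j},\qquad J_{j,\partial y}=J_{j,\partial x}R_{xy}.
$$

If $x,x'$ are far, then $x\cup\partial x$ is disjoint from $x'$, and vice versa. Thus $\Phi_{xx'}=J_{\partial x,\partial x'}$ satisfies (B1).

The widths are $r_k=O(2^{(\nu-1)k})$. They are bounded on a chain, and in two dimensions they give $\mathcal W=O(N^{\theta/2})$. Theorem 2(a) now follows from Theorem 1. ∎

## Appendix C: Exact sampling with analytic tails

*Compression.* Let $x,x'$ be far cells of side $\ell\ge2$. Points $t,t'$ in their convex hulls satisfy $\|t-t'\|\ge\ell$. Regard $g_1(t-t')$ as a function of one of its $2\nu$ coordinates. It is holomorphic and bounded by $\kappa$ within distance $\eta\ell$ of that coordinate's interval, and hence on the Bernstein ellipse of parameter $1+\eta$.

For such a function, Chebyshev interpolation of degree $p$ has error at most $4\kappa(1+\eta)^{-p}/\eta$, and the interpolation operator has norm $O(\log p)$ [19]. Interpolating in the coordinates one after another gives error $O(\kappa(1+\eta)^{-p}\log^{2\nu}p)$.

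Let $k_0$ be the first level with $2^{k_0}\ge p$. If sites $i,j$ lie in far cells at some level above $k_0$, replace $M_{ij}$ by the interpolant of $g_1$ at the highest such level. Leave the other entries unchanged. Dropping $g_2$ adds an error of at most $\kappa e^{-\eta p}$. Thus $p=O(\log N)$ makes the entrywise error $\delta$ smaller than any prescribed inverse power of $N$.

The new mixer has the following nested form. Up to level $k_0$, a cell carries all functions on its sites. Above $k_0$, it carries the polynomials of degree at most $p$ in each coordinate. The map $P_k$ restricts a function to the children, and $R_k=P_k^{\top}$. Finally:

- $C_k=0$ for $k<k_0$;
- $C_{k_0}$ holds the original entries for pairs whose parents are not far;
- $C_k$, for $k>k_0$, holds the interpolation coefficients for far pairs whose parents are not far.

Children of far cells are far, so every pair of sites is counted exactly once. The widths are $O(\min\{2^{\nu k},p^\nu\})$, and therefore $\mathcal W=O(Np^{\nu(\theta-1)})$.

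*Screening.* Each component of $\Omega$ is a sum of $O(N^{L+1})$ products of $O(L)$ polynomially bounded factors. Compression therefore changes $\Omega$, and with it $\log|\Psi|$, by at most $N^{O(1)}\delta$, uniformly in $\sigma$. Choose $p$ so that the error in $\log|\Psi|$ is at most $1/(4N^2)$. The logarithm of a Metropolis ratio then has error at most $N^{-2}$. So does the acceptance probability, because $t\mapsto\min\{1,e^t\}$ is 1-Lipschitz.

Run Algorithm 1 on the compressed network and draw a uniform $u\in[0,1]$ for each proposal. If $u$ is more than $N^{-2}$ from the computed acceptance probability, the decision agrees with that of the original network. Otherwise decide by evaluating the original network directly, in $O(N^2)$ operations. This happens with probability at most $2N^{-2}$, so it adds $O(1)$ to the expected cost.

Errors do not accumulate, since Algorithm 1 is exact for the compressed network. The trajectory is that of the original Metropolis chain with the same random numbers. This proves Theorem 2(b). ∎

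## Appendix D: Arbitrary convolutions at depth two

The layers are now $0,\dots,3$. Fix a level whose cells contain $b$ sites, and call these cells *blocks*. For any cell $x$, let $x^+$ be the set of sites within distance $w$ of it.

*Moves inside a block.* Suppose that on entering a block $x$ we can look up any entry of $\Gamma$ on $x^+\times x^+$. Let $u$ be its layer-$0$ column and $v$ its layer-$3$ rows at one site. Let $\Delta$ be the change of $V$ since entry. Iterating (A1) shows that the current output is

$$
\Omega+v\Delta u+v\Delta u'+v'\Delta u',\qquad u'=\Gamma\Delta u,\quad v'=v\Delta\Gamma,
$$

because words with four factors $\Delta$ vanish. A move changes $O(1)$ entries of the site-diagonal $\Delta$. Updating $u'$ and $v'$ on $x^+$ and evaluating the output thus costs $O(b)$.

*Entering a block.* The layer-$0$ columns of $\Gamma$ do not depend on the column site, and the layer-$3$ rows do not depend on the row site. One forward and one backward FFT pass give them in $O(N\log N)$ operations. The components $\Gamma^{(1,1)}$ and $\Gamma^{(2,2)}$ are the bare kernels. There remains

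$$
\Gamma^{(2,1)}_{i,i+e}=\sum_jg^{(2)}(i-j)\,D^{(1)}_j\,g^{(1)}(j-i-e), \tag{D1}
$$

which is needed for $O(b)$ offsets $e$. For open boundaries, extend the vertices and kernels by zero. As observed in Ref. [2], for fixed $e$ this is a convolution of the entries of $D^{(1)}$.

To keep (D1) current, every cell $x$ on the path from the root to the present block holds a table of its values for $i\in x^+$ and all these offsets. The root table costs $O(bN\log N)$. A child starts with a restriction of its parent's table. When the child has been swept, we convolve the resulting change of $D^{(1)}$ and add it to the table of the parent $x$. Inputs and outputs both lie in the cube $x^+$, so this costs $O(b|x|\log N)$. By induction, each table is current whenever it is passed down. Summing over all levels gives $O(bN\log^2N)$ operations, with memory $O(bN)$.

The cost per site is $O(b\log^2N+(N/b)\log N)$. Choosing $b$ of order $(N/\log N)^{1/2}$ proves Theorem 2(c). ∎

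## Appendix E: Proof of the lower bounds

*Part (a).* We use three classical results over $\mathbb C$.

1. A circuit of size $t$ for a function gives a circuit of size $O(t)$ for all its first partial derivatives [20].
2. A bilinear map computed by a circuit of size $t$, possibly with divisions, has tensor rank $O(t)$ [21].
3. The direct sum of $m$ products of $s\times s$ matrices has tensor rank at least $ms^\omega$ [22].

Choose $k$ to maximize $N_kr_k^\omega$, and put $s=r_k$. In each cell of level $k$, mark $s$ sites so that every subcell of level $m$ contains at most $r_m$ marks. This can be done from the top down, since $r_{m+1}\le2^\nu r_m$.

Let each of the three mixers be block diagonal, with an $s\times s$ matrix of fresh indeterminates on the marked sites of each level-$k$ cell. These mixers have nested forms of the required widths. The maps $P_m,R_m$ below level $k$ select the marked sites, $C_k$ holds the indeterminates, and all other operators vanish.

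Set $E=a_j=1$, $D^{(1)}=D^{(2)}=I$ and $D^{(3)}_j=\sigma_j$. Then

$$
\Omega(\sigma)=\lambda^{\top}\sigma+\sigma^{\top}Q\sigma,\qquad
Q=M^{(3)}M^{(2)}M^{(1)},\qquad
\lambda^{\top}=\mathbf 1^{\top}\big(I+M^{(1)}+M^{(2)}M^{(1)}\big).
$$

Flipping spin $j$ of the all-up configuration gives the output

$$
\Omega(\mathbf 1)-2\lambda_j-2(Q\mathbf 1)_j-2(\mathbf 1^{\top}Q)_j+4Q_{jj}. \tag{E1}
$$

Suppose a circuit of size $t$ computes these outputs. They depend on all $3N_ks^2$ indeterminates, so $t\ge N_ks^2$. The first four terms of (E1) can be computed for all marked $j$ by matrix–vector products in $O(N_ks^2)=O(t)$ operations. Hence $\operatorname{tr}Q$ has a circuit of size $O(t)$.

The derivatives of $\operatorname{tr}Q$ with respect to the entries of $M^{(3)}$ are the entries of $M^{(2)}M^{(1)}$. These form $N_k$ independent products of $s\times s$ matrices. Apply result 1, substitute generic constants for $M^{(3)}$, and apply results 2 and 3. This gives $N_ks^\omega=O(t)$.

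*Part (b).* Fredman and Saks [23] proved that maintaining $N$ bits under flips and prefix-parity queries, with words of $O(\log N)$ bits, takes an amortized number of probes of order at least $\log N/\log\log N$.

Take $E=a_j=1$, $D^{(1)}_j=\sigma_j$ and $M^{(1)}_{ij}=|i-j|$ on an open chain. If $T$ is the shift, this mixer is the sum of $T(I-T)^{-2}$ and its transpose. It is a state-space mixer, because $T(I-T)^{-2}$ is a block of the inverse of $\begin{pmatrix}I-T&0\\-T&I-T\end{pmatrix}$.

With $\phi_i=\sum_j|i-j|\sigma_j$, the output is $\Omega=\sum_i\sigma_i+\sum_i\sigma_i\phi_i$. Flipping spin $i$ changes it by $-2\sigma_i-4\sigma_i\phi_i$, so a flip and its reversal reveal $\phi_i$. Moreover,

$$
\phi_{i+1}-\phi_i=2\sum_{j\le i}\sigma_j-\sum_j\sigma_j .
$$

Store the spins and their total separately. Four flips then determine any prefix sum, and hence the parity of the number of down spins in that prefix. The bound of Ref. [23] therefore applies to maintaining $\Omega$. ∎
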